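# AdaBelief in Games: Sharp Divergence Rates and Orbit Sizes on the Dirac-GAN

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive optimizers are the usual choice for generative adversarial networks (GANs), and AdaBelief was proposed partly for its stability in that setting. It divides the momentum by the size of the gradient's prediction error. In a game, this error is produced by the opponent, and we ask what that does to stability. We answer the question for the unmodified algorithm on the Dirac-GAN $xy+\frac\mu2x^2-\frac\nu2y^2$, with exact gradients, simultaneous updates, small penalties, and any start at least a large multiple of the learning rate $\alpha$ from the equilibrium. Without penalties, the distance to the equilibrium grows as $\alpha e^{\Theta(\sqrt t)}$. A penalty $\delta$ on one player keeps Adam bounded, but AdaBelief still diverges, at the rate $\Theta(\alpha t^2/\delta)$. With penalties $0<\delta_-\le\delta$ on both players, AdaBelief eventually circles at distance

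$$\Theta\Big(\frac{\alpha}{\delta_-\,\delta^3\log^3(1/\delta)}\Big),$$

whereas Adam ends within $O(\alpha\delta^{-1}\log(1/\delta))$. All three laws follow from one mechanism: the players move in turns, and each overshoots.

## 1 Introduction

Guarantees for adaptive optimizers mostly concern minimization, although these optimizers are also the default for games. AdaBelief [1] replaces the second moment $g_t^2$ in Adam [2] by the squared prediction error $(g_t-m_t)^2$. Zhuang et al. give it three goals: fast convergence, good generalization, and stable GAN training. They support the third by experiments.

The step size is meant to reflect belief in the gradient: a predictable gradient earns a large step. In a game, however, a player's gradient is predictable when the *opponent* is slow. A fast player makes the opponent's gradient unpredictable, which slows the opponent and makes the fast player faster still. Adam's denominator has no such loop. The existing analysis of AdaBelief for GANs [5] assumes nondecreasing denominators and bounded iterates, which excludes the loop.

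We determine its effect on the Dirac-GAN [3], the standard test of stability for GAN training. Our contributions are:

- We prove matching upper and lower bounds on the distance to the equilibrium for all sufficiently small penalties (Table 1). One penalized player suffices to keep Adam bounded. AdaBelief needs both.
- We prove a non-asymptotic law for each quarter-turn around the equilibrium. It identifies a gain from overshooting and a loss from the penalty.
- We analyze the discrete algorithm of [1] as stated, including momentum, bias correction and both occurrences of $\epsilon$.

**Table 1.** Distance to the equilibrium for large $t$. Here $\delta$ and $\delta_-$ are the larger and smaller penalties.

| Penalized players | Adam | AdaBelief |
|---|---|---|
| none | $O(\alpha\sqrt{t\log t})$ | $\alpha\,e^{\Theta(\sqrt t)}$ |
| one | $O\big(\alpha\delta^{-1}\log\frac1\delta\big)$ | $\Theta(\alpha t^2/\delta)$ |
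| both | $O\big(\alpha\delta^{-1}\log\frac1\delta\big)$ | $\Theta\big(\alpha/(\delta_-\delta^3\log^3\frac1\delta)\big)$ |

## 2 Methods

### 2.1 Details of the game and the optimizer

**The game.** A generator outputs a point $x$, the data sit at $0$, and a linear critic has slope $y$. The generator minimizes, and the critic maximizes,

$$V(x,y)=xy+\frac\mu2x^2-\frac\nu2y^2. \tag{1}$$

Here $\nu$ is the zero-centered gradient penalty of [3], and $\mu$ is an $\ell_2$ penalty on the generator. The equilibrium is the origin. If $\mu+\nu>0$, gradient descent-ascent with a small learning rate converges to it. The mean-matching Wasserstein GAN in $\mathbb R^d$ [4] splits into $d$ copies of (1) under any coordinate-wise optimizer.

**Notations.**

- $z=(x,y)$, and $F(z)=(\mu x+y,\ \nu y-x)$ collects the two players' loss gradients.
- $\delta=\max\{\mu,\nu\}$, $\delta_-=\min\{\mu,\nu\}$ and $\ell=\delta\log(1/\delta)$, with $0\log(1/0)=0$.
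- The positive constants $c,C$, and those implicit in $\lesssim$, $\asymp$ and $O(\cdot)$, depend only on $\beta_1,\beta_2$ and the number $K$ below.

**AdaBelief.** Starting from $z_0$ and $\mathbf m_0=\mathbf s_0=0$, the algorithm performs the element-wise updates

$$
\begin{aligned}
\mathbf g_t&=F(z_{t-1}), &\mathbf m_t&=\beta_1\mathbf m_{t-1}+(1-\beta_1)\mathbf g_t,\\
\mathbf s_t&=\beta_2\mathbf s_{t-1}+(1-\beta_2)(\mathbf g_t-\mathbf m_t)^2+\epsilon,\qquad &z_t&=z_{t-1}-\alpha\frac{\mathbf m_t/(1-\beta_1^t)}{\sqrt{\mathbf s_t/(1-\beta_2^t)}+\epsilon}.
\end{aligned}\tag{2}
$$

Adam replaces $\mathbf s_t$ by $\mathbf v_t=\beta_2\mathbf v_{t-1}+(1-\beta_2)\mathbf g_t^2$. If $\epsilon=0$, we read $0/0$ as $0$.

### 2.2 Intuitive explanation for the overshoot

This subsection is heuristic and is not used in the proofs.

**Each denominator measures the opponent's speed.** The error $\mathbf g_t-\mathbf m_t$ is a moving sum of gradient increments. For $V=xy$, steady speeds $u$ of $x$ and $w$ of $y$ would therefore satisfy $u\propto\alpha|y|/w$ and $w\propto\alpha|x|/u$, with the same constant. Both equations prescribe the product $uw$, and they conflict unless $|x|=|y|$. So one player, the *leader*, accelerates while the other almost stops.

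**The leader brakes too late.** Let the leader have gradient $\alpha M$ and penalty $\mu$. Let $\rho$ be the ratio of the follower's gradient to the leader's, and let $\lambda$ be the ratio of the leader's denominator to the follower's. Up to constants,

$$\dot\lambda\approx(\rho-1)\lambda+\mu,\qquad \dot\rho\approx(M\lambda)^{-1/2}. \tag{3}$$

If $\mu=0$, the leader accelerates until $\rho=1$, and then overshoots by a fixed fraction. The follower takes over with a larger gradient. A penalty on the follower does not prevent this.

**A penalty on the leader gives a cube law.** An overshoot of relative size $\xi$ lasts about $1/\xi$ steps, during which $\lambda\approx\mu/\xi$. Then (3) gives $\xi^3\approx1/(\mu M)$. Meanwhile the leader's gradient loses a fraction $\int\lambda\,d\rho\approx\mu\log(1/\xi)$. Balancing gains and losses over both players gives the last row of Table 1.

### 2.3 Stability analysis

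We use three assumptions.

- **H1.** $0<\beta_1<\sqrt{\beta_2}<1$.
- **H2.** $\epsilon\ge0$ and $\max\{\epsilon,\sqrt\epsilon\}\le K\alpha$, where $K\ge1$.
- **H3.** $0\le\mu,\nu\le\delta_0$ and $\|z_0\|\ge R_0\alpha$.

Every pair $(\alpha,\epsilon)$ satisfies H2 for some $K$. The default and GAN settings of [1] satisfy H1, and H2 with $K=1$. Proofs are in the appendix.

**Theorem 2.1 (Long-run behavior).** *For every $\beta_1,\beta_2$ satisfying H1 and every $K$, there are $\delta_0,R_0>0$ such that, under H2 and H3, the following hold for all sufficiently large $t$.*

*(a) If $\mu=\nu=0$, then $\log(\|z_t\|/\alpha)\asymp\sqrt t$.*

*(b) If exactly one of $\mu,\nu$ is positive, then $\|z_t\|\asymp\alpha t^2/\delta$.*

*(c) If both are positive, then $\|z_t\|\asymp\alpha/(\delta_-\ell^3)$.*

The time from which these estimates hold may depend on the run, but the constants do not. For $\epsilon=0$, part (b) shows that lowering the learning rate never restores stability. Part (c) is also a lower bound: a run that starts outside the ball of radius $R_0\alpha$, but well inside the final orbit, is driven outward.

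**Theorem 2.2 (Quarter-turn law).** *Under the same assumptions, there are times $t_1<t_2<\cdots$ such that $\mathbf m_t$ stays in one quadrant for $t_k\le t<t_{k+1}$ and enters the next quadrant counterclockwise at $t_{k+1}$. Call the player whose momentum keeps its sign at $t_k$ the leader. Let $\alpha M_k$ be the absolute value of that momentum at $t_k$, let $\mu_k$ be the leader's penalty, and put $\xi_k=(1+\mu_kM_k)^{-1/3}$.*

*Then $\alpha M_1\asymp\|z_0\|$, and $\|z_{t-1}\|\asymp\alpha M_k$ for $t_k\le t\le t_{k+1}$. Moreover,*

$$c\,\xi_k-C\ell\ \le\ \log\frac{M_{k+1}}{M_k}\ \le\ C(\xi_k+\delta)-c\,\mu_k\log\frac1\delta, \tag{4}$$

$$\sqrt{\delta M_k}+\log M_k\ \lesssim\ t_{k+1}-t_k\ \lesssim\ \sqrt{\delta M_k}+\frac{\log M_k}{\xi_k+\delta}. \tag{5}$$

On the bilinear game, each quarter-turn thus multiplies $M_k$ by at least $1+c$ and takes only $\Theta(\log(\|z\|/\alpha))$ steps.

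For comparison we include an elementary bound, based on the view of Adam as sign descent [12].

**Proposition 2.3 (Adam baseline).** *Assume H1, H2 and $0\le\mu,\nu\le\delta_0$. From any start, Adam satisfies $\limsup_t\|z_t\|\lesssim\alpha\delta^{-1}\log(1/\delta)$ if $\delta>0$. If $\delta=0$, it satisfies $\|z_t\|\lesssim\alpha\sqrt{t\log t}$ for large $t$.*

## 3 Related works

The theorems of [1] concern minimization and assume that $\mathbf s_t$ is nondecreasing, as in AMSGrad [15]. The closest earlier work is that of Sato and Iiduka [5], who cover AdaBelief in GANs under this assumption together with bounded iterates. Theorem 2.1 shows that boundedness fails for the original algorithm, even in a game that gradient descent-ascent solves. Other analyses treat minimization with decaying learning rates and a fixed positive stabilizer [6, 7]. Patitucci and Mokhtari [8] study a different instability of AdaBelief, the extra update variance caused by stale momentum under noise.

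For Adam, failure to converge on bilinear games is observed in [10] and analyzed through a differential equation in [9]. Spurious limit cycles of min-max algorithms are studied in [11]. We know of no earlier divergence rate or orbit size for AdaBelief in a game.

Two ideas come from elsewhere. The delay in (3) is a slow passage through a fold, familiar from relaxation oscillations [13]. Our comparison lemma follows the standard argument for order-preserving homogeneous maps [14]. The proofs use no result from these works.

## 4 Conclusion

On the Dirac-GAN with small penalties, AdaBelief's denominator makes the players move in turns and overshoot. We determined the resulting growth rates and orbit sizes up to constants. With equal penalties $\delta$, its orbit has size $\alpha\delta^{-4}$ up to logarithms, against at most $\alpha\delta^{-1}$ for Adam.

We have not estimated $\delta_0$ and $R_0$. We have not treated gradient noise or alternating updates, and we report no experiments. The results therefore do not contradict the GAN experiments of [1]. They show that the stability observed there is not a general property of the update rule.

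## References

[1] J. Zhuang, T. Tang, Y. Ding, S. Tatikonda, N. Dvornek, X. Papademetris, J. S. Duncan. AdaBelief optimizer: Adapting stepsizes by the belief in observed gradients. NeurIPS, 2020.

[2] D. Kingma, J. Ba. Adam: A method for stochastic optimization. ICLR, 2015.

[3] L. Mescheder, A. Geiger, S. Nowozin. Which training methods for GANs do actually converge? ICML, 2018.

[4] C. Daskalakis, A. Ilyas, V. Syrgkanis, H. Zeng. Training GANs with optimism. ICLR, 2018.

[5] N. Sato, H. Iiduka. Existence and estimation of critical batch size for training generative adversarial networks with two time-scale update rule. ICML, 2023.

[6] S. Ibragimov, A. Jentzen. Unified convergence analysis for gradient descent optimization methods in the training of deep neural networks. arXiv:2607.04233.

[7] N. Xiao, X. Hu, K.-C. Toh. Stochastic subgradient methods with guaranteed global stability in nonsmooth nonconvex optimization. arXiv:2307.10053.

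[8] F. Patitucci, A. Mokhtari. Adaptive optimization via momentum on variance-normalized gradients. arXiv:2602.10204.

[9] Y. Feng, W. Ou, X. Wang. Understanding dynamics of Adam in zero-sum games: An ODE approach. arXiv:2605.19392.

[10] G. Zhang, Y. Yu. Convergence of gradient methods on bilinear zero-sum games. arXiv:1908.05699.

[11] Y.-P. Hsieh, P. Mertikopoulos, V. Cevher. The limits of min-max optimization algorithms: Convergence to spurious non-critical sets. arXiv:2006.09065.

[12] L. Balles, P. Hennig. Dissecting Adam: The sign, magnitude and variance of stochastic gradients. ICML, 2018.

[13] E. F. Mishchenko, N. Kh. Rozov. *Differential Equations with Small Parameters and Relaxation Oscillations.* Plenum, 1980.

[14] B. Lemmens, R. Nussbaum. *Nonlinear Perron–Frobenius Theory.* Cambridge University Press, 2012.

[15] S. Reddi, S. Kale, S. Kumar. On the convergence of Adam and beyond. ICLR, 2018.

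# Appendix

## A. Recursions and basic estimates

**Notations.** Divide $z$, $\mathbf g$ and $\mathbf m$ by $\alpha$. Write

$$\mathbf g_t=(p_t,q_t),\quad \mathbf m_t=(m_t,n_t),\quad z_{t-1}-z_t=(u_t,w_t),\quad (B_t,A_t)=\frac{\sqrt{\mathbf s_t}+\epsilon\sqrt{1-\beta_2^t}}{\alpha},$$

$$a_t=q_t-n_t,\qquad b_t=m_t-p_t,\qquad e_t=u_t-\nu w_t,\qquad f_t=w_t+\mu u_t.$$

Put $\omega=\sqrt{\beta_2}$, $\kappa=\beta_1/(1-\beta_1)$, $\rho_t=n_t/m_t$ and $N(A,a)=\sqrt{\beta_2A^2+(1-\beta_2)a^2}$. With $\gamma_t=\sqrt{1-\beta_2^t}/(1-\beta_1^t)\asymp1$, algorithm (2) gives

$$u_t=\gamma_t\frac{m_t}{B_t},\qquad w_t=\gamma_t\frac{n_t}{A_t},\qquad \frac{w_t}{u_t}=\rho_t\frac{B_t}{A_t}, \tag{6}$$

$$
\begin{aligned}
q_{t+1}&=q_t+e_t,& a_{t+1}&=\beta_1(a_t+e_t),& n_{t+1}&=n_t+a_{t+1}/\kappa,\\
p_{t+1}&=p_t-f_t,& b_{t+1}&=\beta_1(b_t+f_t),& m_{t+1}&=m_t-b_{t+1}/\kappa.
\end{aligned}\tag{7}
$$

The triangle inequality for $N$ and H2 give

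$$N(A_t,a_{t+1})\le A_{t+1}\le N(A_t,a_{t+1})+2K. \tag{8}$$

Three consequences are used repeatedly. First,

$$|a_t|\lesssim A_t\le A_{t+1}/\omega,\qquad |e_t|\lesssim A_{t+1}. \tag{9}$$

Second,

$$\frac{|n_{t+1}|}{A_{t+1}}\le\frac{|n_t|}{\omega A_t}+C,\qquad\text{so}\quad |w_{t+1}|\lesssim|w_t|+1. \tag{10}$$

Third, $\hat A_t=A_t+\beta_1|a_t|/(\omega-\beta_1)\asymp A_t$ satisfies

$$\hat A_{t+1}\le\omega\hat A_t+C(|e_t|+1). \tag{11}$$

Statements (8)–(11) also hold with $(B,b,f,m,u)$ in place of $(A,a,e,n,w)$.

The *rotation* $(x,y,\mu,\nu)\mapsto(y,-x,\nu,\mu)$ maps runs to runs. It sends $(m,n,a,b,A,B)$ to $(n,-m,b,-a,B,A)$. Throughout, we take $\delta_0$ sufficiently small and $R_0$ sufficiently large.

**Lemma A.1 (Initial phase).** *Let $R=\|\mathbf g_1\|_\infty$, rotate so that $p_1=R$, and put $T_0=\lceil\log R/\log(1/\beta_2)\rceil$. Then $\mathbf g_t=\mathbf g_1+O(\sqrt R)$ for $t\le T_0$. At time $T_0$ we have $a\asymp A\asymp B\asymp\sqrt R$ and $\mathbf m=\mathbf g_1+O(\sqrt R)$.*

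*Proof.* Since $|u_1|,|w_1|\lesssim1$, (10) gives $|u_t|,|w_t|\lesssim\omega^{-t}$. Also $\omega^{-T_0}\asymp\sqrt R$. This proves the first claim and gives $m_t\asymp R$ for $t\le T_0$.

For these $t$, (11) gives $A_t,B_t\lesssim\omega^tR$, while $B_t\ge\omega^{t-1}B_1\gtrsim\omega^tR$. Hence $u_t\asymp\omega^{-t}$, and so $e_t\asymp\omega^{-t}$. Because $\beta_1<\omega$, we obtain $a_{T_0}\ge c\sqrt R-\beta_1^{T_0}R\gtrsim\sqrt R$. The remaining claims follow from (9). ∎

Define the discounted maximum $\bar R_t=1+\max_{j\le t}\omega^{(t-j)/2}\|\mathbf g_j\|_\infty$.

**Lemma A.2 (Size bounds).** *For $t\ge T_0$,*

$$A_t+B_t+|u_t|+|w_t|+|u_tw_t|+\mu u_t^2+\nu w_t^2+A_tB_t+\mu A_t^2+\nu B_t^2\lesssim\bar R_t.$$

*Proof.* We have $\bar R_j\le\omega^{-(t-j)/2}\bar R_t$ for $j\le t$. Thus, for $r\in\{1/2,1\}$, a recursion $X_{t+1}\le\omega X_t+C\bar R_{t+1}^r$ propagates the bound $X_t\lesssim\bar R_t^r$. This bounds $|m_t|,|n_t|$, and then $A_t,B_t$, by $C\bar R_t$ for all $t\ge1$. Since $|u|+|w|\lesssim|e|+|f|$, (9) and (10) do the same for $|u_t|,|w_t|$.

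If $u_{t-1}w_{t-1}\ge0$, then $|w_{t-1}|\le|f_{t-1}|\lesssim B_t$, so

$$|u_tw_t|\lesssim|u_t|(B_t+1)\lesssim\bar R_t.$$

Otherwise $|u_{t-1}|\le|e_{t-1}|\lesssim A_t$, and the symmetric argument applies. The case $t=1$ is immediate. Next, $\mu|u_{t-1}|\le|f_{t-1}|+|w_{t-1}|$, so

$$\mu u_t^2\lesssim|u_t|(B_t+1)+(|u_{t-1}|+1)|w_{t-1}|\lesssim\bar R_t.$$

Likewise $\nu w_t^2\lesssim\bar R_t$.

It follows that $\sqrt\mu\,|e_t|$ and $\sqrt\nu\,|f_t|$ are $O(\bar R_t^{1/2})$. Starting (11) at $T_0$ and using Lemma A.1 gives $\mu A_t^2+\nu B_t^2\lesssim\bar R_t$.

Finally, multiply the two versions of (11). The cross terms are controlled by

$$B|e|\lesssim|m|+\nu B^2+\nu w^2,\qquad A|f|\lesssim|n|+\mu A^2+\mu u^2,\qquad |ef|\le2|uw|+\mu u^2+\nu w^2.$$

Thus $\hat A_{t+1}\hat B_{t+1}\le\omega^2\hat A_t\hat B_t+C\bar R_t$, and Lemma A.1 again supplies the initial bound. ∎

When $a_t>0$, put $\Lambda_t=\max\{B_t/A_t,\ |b_t|/a_t\}$.

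**Lemma A.3 (Comparison).** *Suppose that $a_i>0$, that $\sum_{i\le t<j}1/B_t\lesssim1$, and that for $i\le t<j$,*

$$e_t\gtrsim A_t,\qquad |f_t|/e_t\le\phi_t(\Lambda_t).$$

*Here $\phi_t$ is nondecreasing and $\phi_t(EL)\le E\phi_t(L)$ for $E\ge1$. There is $c\in(0,1)$ such that, if positive numbers $L_t$ satisfy $\Lambda_i\lesssim L_i$ and*

$$L_{t+1}\ge\max\{\phi_t(L_t),\ (1-c)L_t+c\,\phi_t(L_t)\},$$

*then $\Lambda_t\lesssim L_t$ for $i\le t\le j$. The same holds with $(a,A,e)$ and $(b,B,f)$ exchanged.*

*Proof.* Suppose $\Lambda_t\le L$ and $|f_t|\le L'e_t$. By (7),

$$\frac{|b_{t+1}|}{a_{t+1}}\le L'':=\frac{La_t+L'e_t}{a_t+e_t}.$$

Moreover, $N(B_t,b_{t+1})^2/N(A_t,a_{t+1})^2$ is at most a weighted average of $L^2$ and $L''^2$. Since $e_t\gtrsim A_t\gtrsim a_t$, the weight of $L'$ in $L''$ and the weight of $L''^2$ in this average are bounded below.

Both unsquared ratios are therefore at most $L'$ if $L'\ge L$, and at most $L-c(L-L')$ otherwise. By (8),

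$$\Lambda_{t+1}\le\Big(1+\frac{2K}{\omega B_t}\Big)\max\{L',(1-c)L+cL'\}.$$

Induction gives $\Lambda_t\le E_tL_t$, where $E_t=\max\{1,\Lambda_i/L_i\}\prod_{i\le k<t}(1+2K/(\omega B_k))\lesssim1$. ∎

## B. Analysis of one quarter-turn

A time $S\ge T_0$ is an **entry** if, after rotations,

$$M:=m_S\ge M_0,\qquad n_S\ge0,\qquad \bar R_S\le C_1M,\qquad B_S\le M^{2/3},$$

and one of the following holds:

- **(E1)** $\min\{n_S,q_S\}\ge M/8$.
- **(E2)** $n_{S-1}<0$, $a_S>0$ and $\Lambda_S\le C_2(\mu+1/M)$.

In this section $\mu,\nu$ refer to the rotated coordinates, so $x$ is the leader. Put

$$\bar\mu=\mu+\tfrac1M,\quad\bar\nu=\nu+\tfrac1M,\quad\bar\delta=\delta+\tfrac1M,\quad\bar\ell=\bar\delta\log(1/\bar\delta),\quad\xi=(\bar\mu M)^{-1/3}.$$

Let $S'$ be the first $t>S$ with $m_t\le0$ or $n_t<0$. We will show that $S'$ is finite, and we write $M'=n_{S'}$.

We choose $C_1$ first, then $C_2$, then the other constants. Last, we take $M_0$ large and $\delta_0$ small.

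### Step 1. Crude bounds for either type of entry

On $[S,S')$ we have $u_t>0$ and $w_t,f_t\ge0$. Hence $p_t$ is nonincreasing on $[S,S']$. Since $p_S=M+O(M^{2/3})$, also $m_t\le2M$.

We have $u_S\gtrsim M^{1/3}$, so Lemma A.2 gives $f_S\lesssim M^{2/3}$. By (10), $f_{t+1}\lesssim f_t+1$. Consequently $m_{S'}\le0$ requires $S'-S\gtrsim\log M$.

For $S<t<S'$, positivity of $m_t$ forces $p_t>-2\kappa M$. Bounding the last term by $f_{t+1}\lesssim f_t+1$, or by $f_S\le M$, we obtain

$$\sum_{S\le t<S'}f_t\le C_3M,\qquad |p_t|\le C_3M\quad(S\le t\le S'), \tag{12}$$

where $C_3$ does not depend on $C_1$ or $C_2$. Therefore, for $S\le t\le t'\le S'$,

$$q_{t'}\ge q_t-C_3\nu M,\qquad n_{t'}\ge\min\{n_t,\ q_t-C_3\nu M\}. \tag{13}$$

We claim that $U_t=\sum_{S\le j<t}u_j\lesssim M$ on $[S,S']$. Note that $q_t=U_t+O(M)$. Let $H$ be a large constant, and suppose that $U_t$ first reaches $HM$ at time $\tau$. By (10), $U_t\lesssim HM$ for $t\le\min\{\tau+1,S'\}$.

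For $\tau\le t<S'$ we have $n_t\ge(1-\beta_1)q_t\gtrsim HM$. So for $\tau<t<S'$,

$$B_t\gtrsim w_{t-1}\gtrsim HM/A_t,\qquad u_t\lesssim A_t/H.$$

Fix $H$ large enough that (11) becomes

$$\hat A_{t+1}\le\sqrt\omega\,\hat A_t+C(\nu w_t+1).$$

Lemma A.2 gives $A_{\tau+1}\lesssim M$. With (12), the recursion gives $A_t\lesssim M$, and hence $w_t\gtrsim1$. Summing it now gives $\sum_{\tau<t<S'}A_t\lesssim M+\sum w_t\lesssim M$, which proves the claim.

Thus $\bar R_t\lesssim M$ on $[S,S']$, and Lemma A.2 yields

$$A_tB_t\lesssim M,\qquad A_t\lesssim\sqrt{M/\bar\mu}=\xi^{3/2}M,\qquad B_t\lesssim\sqrt{M/\bar\nu}. \tag{14}$$

### Step 2. The leader overshoots

Assume (E2). Put $d_t=1-n_t/M$ and

$$\theta=\max\{\eta\xi,\ D\bar\ell\}\le1/4,$$

with a small constant $\eta$ and a large constant $D$. Let $\tau_1$ be the first $t\ge S$ with $d_t\le\theta$. Let $\tau_2$ be the first $t\ge\tau_1$ with $d_t\le-\theta$ or $t\ge\tau_1+1/\theta$.

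We prove by induction that, for $S\le t\le\tau_2$, we have $t<S'$ and

$$a_t>0,\qquad \Lambda_t\le\frac{C_4\bar\mu}{\max\{d_t,\theta\}},\qquad m_t\ge(1-C_5\bar\ell)M. \tag{15}$$

The constants $C_4,C_5$ will not depend on $\eta$ or $D$. We may therefore take $D\ge\max\{4,2C_4,2C_5\}$, so that (15) implies $\Lambda_t\le1/2$ and $m_t\ge(1-\theta/2)M$.

Suppose (15) holds up to a time $t<\tau_2$, and let $S\le j\le t$. Then $\rho_j\le1-d_j/2$ if $j<\tau_1$, and $\rho_j\le1+2\theta$ otherwise. By (6), $w_j\le u_j$. By (14),

$$e_j\ge(1-\nu)u_j\gtrsim M/B_j\gtrsim A_j.$$

Thus $a_{j+1}>0$ and $d_{j+1}<d_j$. Step 1 gives $\sum1/B_j\lesssim\sum u_j/M\lesssim1$. Also

$$\frac{f_j}{e_j}\le\frac{\rho_j\Lambda_j+\mu}{1-\nu}\le
\begin{cases}(1-d_j/4)\Lambda_j+2\mu,&j<\tau_1,\\(1+3\theta)\Lambda_j+2\mu,&j\ge\tau_1.\end{cases}$$

Apply Lemma A.3 with $L_j=8\bar\mu/\max\{d_j,\theta\}$ up to $\tau_1$, and $L_{j+1}=(1+3\theta)L_j+2\mu$ afterwards. The second stage has at most $1+1/\theta$ steps, so $L_j\lesssim\bar\mu/\theta$ there. This proves the bound on $\Lambda_{t+1}$.

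Next, $f_j\lesssim\bar\mu e_j/\max\{d_j,\theta\}$ and $e_j\lesssim M(d_j-d_{j+1})$. For the last term, (9) and (14) give $e_t\lesssim\xi M$. Hence

$$\sum_{j=S}^tf_j\lesssim\bar\mu M\Big(\int_{-\theta}^1\frac{dr}{\max\{r,\theta\}}+\frac1\eta\Big)\lesssim\bar\ell M,$$

once $\log(1/\bar\delta)\ge1/\eta$. Furthermore,

$$|b_S|\lesssim B_S\le\sqrt{\Lambda_SA_SB_S}\lesssim\sqrt{\bar\mu M}\le\bar\mu M.$$

Since $m_{t+1}\ge\min\{M,p_{t+1}\}$, the induction closes. The bound on $b_S$ also gives $m_t\le(1+C\bar\mu)M$ throughout $[S,S']$.

For $t<\tau_2$ we have $e_t\gtrsim M/B_t\gtrsim\sqrt{M/\Lambda_t}$, so

$$d_t-d_{t+1}\gtrsim\xi^{3/2}\sqrt{\max\{d_t,\theta\}}.$$

This gives $\tau_1-S\lesssim\xi^{-3/2}$. If $\theta=\eta\xi$, then $1/\theta$ further steps would reduce $d$ by at least $c\eta^{-3/2}\theta$. Fix $\eta$ so that this exceeds $2\theta$. In that case $d_{\tau_2}\le-\theta$. If instead $\theta=D\bar\ell$, we still have $d_{\tau_2}\le D\bar\ell$.

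In both cases, (13) and $q_{\tau_2}>n_{\tau_2}$ yield

$$n_t\ge(1+\theta-C\bar\ell)M\qquad(\tau_2\le t\le S'). \tag{16}$$

### Step 3. The follower takes over

Under (E1), let $\sigma=S$. Under (E2), let $\sigma$ be the first time $t\ge S$ with $n_t\ge M/8$. In both cases,

$$m_\sigma\ge7M/8,\qquad B_\sigma\le M^{2/3},\qquad n_t\ge M/9\quad(\sigma\le t\le S').$$

This step uses only these facts and Step 1, so its constants do not depend on $C_2$.

By (14), $f_t\ge w_t\gtrsim B_t+1$ on $[\sigma,S')$. Thus (12) shows that $S'<\infty$, and necessarily $m_{S'}\le0$. In particular, $M/9\le M'\lesssim M$.

By (7) and (9), $b_t\ge-C(\beta_1/\omega)^{t-\sigma}B_t$. After a bounded number of steps we therefore have $b_t\ge-f_t/2$. Then $b_{t+1}\gtrsim B_t+1$, and (8) gives $b_{t+1}\asymp B_{t+1}$. So there is $\sigma'=\sigma+O(1)$ with $\sigma'>\sigma$ such that $b_t\asymp B_t$ on $[\sigma',S']$.

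As in Step 1, $f_t\lesssim M^{2/3}$ during these few steps. Hence $m_{\sigma'}\ge3M/4$ and $\sigma'<S'$. On $[\sigma',S']$, the momentum $m_t$ decreases, and $A_tB_t\gtrsim A_{t-1}w_{t-1}\gtrsim M$. Together with (14), this gives

$$\lambda_t:=\min\Big\{\frac{B_t}{A_t},\frac{b_t}{|a_t|}\Big\}\asymp\frac{B_t^2}{M}\asymp\frac M{A_t^2}\gtrsim\bar\mu. \tag{17}$$

**Lemma B.1.** *There is $c_0\in(0,1)$ with the following property. Let $\sigma'\le i\le j\le S'$. If positive numbers $l_t$ satisfy $l_i\lesssim\lambda_i$ and*

$$0\le l_{t+1}-l_t\le c_0\min\{(\rho_t-1)l_t+\mu,\ l_t\}\qquad(i\le t<j),$$

*then $\lambda_t\gtrsim\min\{l_t,1/\nu\}$ on $[i,j]$.*

*Proof.* We use the exchanged form of Lemma A.3. We have $f_t\gtrsim B_t$ and $\sum1/A_t\lesssim\sum w_t/M\lesssim1$. Since $|e_t|\le\max\{u_t,\nu w_t\}$, we may take

$$\phi_t(L)=\max\{(\rho_t/L+\mu)^{-1},\nu\}.$$

Put $\tilde l_t=\min\{l_t,1/(2\nu)\}$ and $h_t=\min\{(\rho_t-1)\tilde l_t+\mu,\tilde l_t\}$. Then $h_t\ge0$ and $\phi_t(1/\tilde l_t)\le1/(\tilde l_t+h_t)$. Also

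$$\frac{1-c}{\tilde l_t}+\frac c{\tilde l_t+h_t}\le\frac1{\tilde l_t+ch_t/2}.$$

Thus $L_t=1/\tilde l_t$ is admissible when $c_0=c/2$. ∎

Let $t_*$ be the first time after $\sigma'$ with $m_t\le M/18$. Then $\rho_t\ge2$ on $[t_*,S')$. For each $t\in[t_*,S']$, Lemma B.1 gives

$$\lambda_{S'}\gtrsim\min\{(1+c_0)^{S'-t}\lambda_t,\ 1/\nu\}.$$

If the minimum is $1/\nu$ for some $t$, then $\lambda_{S'}\gtrsim1/\nu$. Otherwise (17) gives $B_t\lesssim(1+c_0)^{-(S'-t)/2}B_{S'}$ for all these $t$. In that case

$$M/18\le m_{t_*-1}-m_{S'}\lesssim\sum_{t=t_*}^{S'}B_t\lesssim B_{S'},$$

so $\lambda_{S'}\gtrsim M$. In either case, $\lambda_{S'}\gtrsim1/\bar\nu$ and $A_{S'}\lesssim\sqrt M$.

It follows that $q_{S'}=M'+O(\sqrt M)$. Since $q_S>0$, (13) gives $|q_t|\le2M'$ on $[S,S']$. Using (12) and $S'-S\gtrsim\log M$, we get $\bar R_{S'}\le(9C_3+4)M'$.

Choose $C_1\ge9C_3+4$, and then choose $C_2$ large. One rotation turns $1/\lambda_{S'}$ into $\Lambda_{S'}$. We conclude that **$S'$ is an entry of type (E2), provided $M'\ge M_0$.**

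### Step 4. Proof of (4) for an entry of type (E2)

The lower bound follows from (16), because $\bar\ell\le\ell+M^{-1}\log M$ and $\xi\ge(1+M)^{-1/3}$.

Fix a small constant $\xi_0$. If $\xi\ge\xi_0$, the upper bound follows from $M'\lesssim M$. Assume therefore that $\xi<\xi_0$. Then $\bar\mu\le2\mu$ and $\bar\delta\le2\delta$. By (14), each increment of $d_t$, including the one from $S-1$ to $S$, is $O(\xi^{3/2})$. In particular, $d_t\ge3/4$ for $S\le t\le\sigma'$.

**Loss before the overshoot.** Put $\zeta=\sqrt{\xi+\delta}\ge2\theta$, and let $\tau_3$ be the first time with $d_t\le\zeta$. Then $\sigma'<\tau_3\le\tau_1$ and $d_{\tau_3}\ge3\zeta/4$. Hence $n_{\tau_3}<m_{\tau_3}$ by (15).

For $\sigma'\le t<\tau_3$, we have $1-\rho_t\le d_t+C\bar\mu\le2d_t$. The sequence $l_t=\mu/(4d_t)$ therefore satisfies

$$\min\{(\rho_t-1)l_t+\mu,l_t\}\ge\mu/4,\qquad 0\le l_{t+1}-l_t\lesssim\mu\xi^{3/2}/\zeta^2\le\mu\sqrt{\xi_0}.$$

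For small $\xi_0$, Lemma B.1 applies. Since $l_t\le1$, it gives $\lambda_t\gtrsim\mu/d_t$ on $[\sigma',\tau_3]$. By (7),

$$m_{t-1}-m_t\ge\lambda_tM(d_{t-1}-d_t)\gtrsim\mu M\log(d_{t-1}/d_t).$$

Summing over $\sigma'<t\le\tau_3$ yields

$$m_{\tau_3}\le\big(1+C\mu-c\mu\log(1/\zeta)\big)M. \tag{18}$$

**Size of the overshoot.** Since $\Lambda_S<1$, we have $a_S+b_S>0$. By (7), this sum stays positive, and

$$(n_{t+1}-m_{t+1})-(n_t-m_t)\gtrsim u_t+w_t\qquad(S\le t<S'). \tag{19}$$

Let $\tau_4$ be the first time with $n_t-m_t\ge2\xi M$. Then $\tau_3<\tau_4\le S'$. By (14), both $n_{\tau_4}$ and $q_{\tau_4}$ are at most $m_{\tau_3}+C\xi M$. On $[\tau_4,S')$ we have $\rho_t\ge1+\xi$.

Apply Lemma B.1 with $l_{\tau_4}=\mu$ and $l_{t+1}=l_t+\frac{c_0}2(\xi l_t+\mu)$. By the arithmetic-geometric mean inequality,

$$l_{\tau_4+j}\gtrsim\mu\sum_{i=0}^j(1+c_0\xi/2)^i\gtrsim\mu(j+1)e^{c\xi j}.$$

Equations (6) and (17) give both $u_t\lesssim\sqrt{M/\lambda_t}$ and $u_t\le w_t/\lambda_t$. Hence $u_t\lesssim\sqrt{M/l_t}+\nu w_t$, and

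$$\sum_{\tau_4\le t<S'}u_t\lesssim\sqrt{\frac M{\mu\xi}}+\nu M\lesssim(\xi+\nu)M.$$

Thus $M'\le m_{\tau_3}+C(\xi+\nu)M$. Combine this with (18) and

$$2\mu\log(1/\zeta)=\mu\log(1/\delta)-\mu\log(1+\xi/\delta)\ge\mu\log(1/\delta)-\xi.$$

This proves the upper bound in (4).

### Step 5. Proof of (5) for an entry of type (E2)

Between $S-1$ and $S'$, the momentum $n$ increases by at least $M/9$. Between $S$ and $S'$, the momentum $m$ decreases by at least $M$. By (7) and (14), this takes at least $c\sqrt{\bar\mu M}$ and $c\sqrt{\bar\nu M}$ steps, respectively. Step 1 also gives $S'-S\gtrsim\log M$. This proves the lower bound.

For the upper bound, Step 2 gives $\tau_2-S\lesssim\sqrt{\bar\mu M}+1/\theta$ and $n_{\tau_2}-m_{\tau_2}\ge(\theta-C\bar\ell)M$. From then on, as long as $n_t-m_t<\theta M$, both momenta are $\gtrsim M$. So $u_tw_t\gtrsim M$ by (14). By (19), this stage lasts $O(1+\bar\ell\sqrt M)=O(\sqrt{\bar\delta M})$ steps.

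Afterwards $\rho_t\ge1+\theta/2$. Once also $t\ge\sigma'$, apply Lemma B.1 to a sequence that starts at $\bar\mu$ and grows by the factor $1+c_0\theta/2$. Within $O(\theta^{-1}\log M)$ steps, either $S'$ is reached or $\lambda_t\gtrsim1/\bar\nu$ holds from then on. In the latter case $b_t\gtrsim\sqrt{M/\bar\nu}$, so $O(\sqrt{\bar\nu M})$ steps remain. Since $\theta\gtrsim\xi+\delta$, (5) follows.

Finally, $p_t\ge M/2$ on $[S,\tau_2]$ and $q_t\ge M/2$ on $[\tau_2,S']$. With Step 1, this gives $\|z_{t-1}\|\asymp\|\mathbf g_t\|\asymp M$ on $[S,S']$.

## C. Proofs of Theorems 2.2 and 2.1

**Proof of Theorem 2.2.** We first find an entry of type (E1) with $M\asymp R$. The constants in this argument do not depend on $C_1$, so we can choose $C_1$ to accommodate them.

Use the coordinates of Lemma A.1. If $n_{T_0}\ge R/4$, then $T_0$ is such an entry. If $n_{T_0}\le-R/2$, it becomes one after an inverse rotation.

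In the remaining case, let $S$ be the first time after $T_0$ with $n_S\ge R/4$. We show by induction that, for $T_0\le t\le S$,

$$a_t>0,\qquad |m_t-R|\le R/8,\qquad \Lambda_t\lesssim(1-c)^{t-T_0}+\mu. \tag{20}$$

Assume this up to $t<S$, and let $T_0\le j\le t$. Since $n$ increases, $|\rho_j|\le4/7$. For small $\delta_0$, (6) then gives

$$u_j/2\le e_j\le2u_j,\qquad |f_j|/e_j\le\tfrac23\Lambda_j+2\mu.$$

In particular, $a_{t+1}>0$. From $e_j\lesssim n_{j+1}-n_j$ for $j<t$, and (10) for the last term, we get $\sum u_j\lesssim R$. Hence $|q_j|\lesssim R$. The bound on $m$ and (7) give $|p_j|\lesssim R$.

Lemma A.2 now gives $e_j\gtrsim A_j$, and we also have $\sum1/B_j\lesssim1$. Lemma A.3, applied with $L_j=(1-c/3)^{j-T_0}+6\mu$, proves the bound on $\Lambda_{t+1}$. Since $|w_j|\le\Lambda_ju_j$ and $|u_jw_j|\lesssim R$,

$$|w_j|\lesssim(1-c)^{(j-T_0)/2}\sqrt R+\mu u_j.$$

Thus $\sum|f_j|\lesssim\sqrt R+\mu R$, which proves the bound on $m_{t+1}$ and closes the induction.

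We have $u_j\gtrsim1$, so $S$ is finite. At that time $\bar R_S\lesssim R$, $B_S\lesssim\sqrt R$ and $q_S>n_S\ge R/4$. Hence $S$ is an entry of type (E1).

Let $t_1$ be the exit time $S'$ of this entry. By Step 3, it is an entry of type (E2) with $M_1\asymp R$. Define each $t_{k+1}$ as the exit time of $t_k$.

It remains to check that $M_k$ stays at least $M_0$. If $\delta M_k\le1$, then $\xi_k\ge2^{-1/3}$, and (4) gives $M_{k+1}\ge M_k$. Otherwise $M_{k+1}\ge M_k/9\ge1/(9\delta_0)\ge M_0$. Appendix B therefore applies to every $k$. ∎

**Proof of Theorem 2.1.** The leaders alternate, and $M_{k+1}\asymp M_k$. Put $\xi^*_k=(1+\delta_-M_k)^{-1/3}\asymp\xi_k+\xi_{k+1}$. Adding (4) for two consecutive quarter-turns, and using $\delta\ll\ell$ when $\delta>0$, gives

$$c\,\xi_k^*-C\ell\le\log\frac{M_{k+2}}{M_k}\le C\xi_k^*-c\,\ell. \tag{21}$$

(a) Here $\xi_k=1$ and $\ell=0$. For large $k$, (4) and (5) give $\log M_k\asymp k$ and $t_{k+1}-t_k\asymp k$. Thus $t_k\asymp k^2$, and $\log M_k\asymp\sqrt{t_k}$.

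(b) Here $\xi_k^*=1$, so $M_k$ grows geometrically by (21). For large $k$, (5) gives $t_{k+1}-t_k\asymp\sqrt{\delta M_k}$. Summing yields $t_k\asymp\sqrt{\delta M_k}$.

(c) Put $M_*=1/(\delta_-\ell^3)$. There are constants $c',C'$ such that (21) gives

$$M_{k+2}\ge e^{c\ell}M_k\quad\text{if }M_k\le c'M_*,\qquad M_{k+2}\le e^{-c\ell}M_k\quad\text{if }M_k\ge C'M_*.$$

Each half-turn changes $M_k$ by a bounded factor. Hence $M_k\asymp M_*$ for all large $k$.

In each case, the estimate $\|z_{t-1}\|\asymp\alpha M_k$ from Theorem 2.2, in the original units, completes the proof. ∎

## D. Proof of Proposition 2.3

Again divide $z$ and $\mathbf g$ by $\alpha$. By H1 and the Cauchy–Schwarz inequality, Adam's steps are $O(1)$. Hence $\|\mathbf g_t-\mathbf g_j\|\lesssim t-j$. The bias-corrected first moment is therefore $\mathbf g_t+O(1)$, and the denominator is $|\mathbf g_t|+O(1)$. Consequently,

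$$u_t=\operatorname{sign}p_t+O\Big(\frac1{1+|p_t|}\Big),\qquad w_t=\operatorname{sign}q_t+O\Big(\frac1{1+|q_t|}\Big).$$

Put $W_t=|p_t|+|q_t|\asymp\|z_{t-1}\|$. The recursions for $p,q$ in (7) still hold, and the coupling terms cancel:

$$W_{t+1}-W_t=-(\mu+\nu)+O\Big(\frac1{1+|p_t|}+\frac1{1+|q_t|}\Big).$$

This also covers a step at which a sign changes, since the error term is then of constant order.

Suppose $W=W_t$ exceeds a large constant, and consider the next $\lfloor cW\rfloor$ steps. One of $|p|,|q|$ stays above $W/4$. For small $\delta_0$, the other coordinate moves monotonically by at least $1/2$ per step. The errors therefore sum to $O(\log W)$. The block ends at a value

$$W'\le(1-c\delta)W+C\log W,$$

and $W_t\le2W$ throughout it.

If $\delta>0$, each block contracts $W$ by the factor $1-c\delta/2$ whenever $W\ge C\delta^{-1}\log(1/\delta)$. This proves the first claim.

If $\delta=0$, a block of length $\asymp W$ increases $W^2$ by $O(W\log W)$. Since $W_t\le W_1+Ct$, summing gives $W_t^2\lesssim W_1^2+t\log(2+W_1+t)$. This proves the second claim. ∎
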